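\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{{\bf R}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\bk}{\bar\kappa}
\newcommand{\ii}{{\rm i}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Kullback-Leibler Divergence and Model Selection in\\ Recurrent Neural Networks, from Order to Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the local behaviour of the Kullback-Leibler divergence in tanh recurrent neural networks with Gaussian outputs, for every width and all weights outside a null set. The answer depends on the Lyapunov exponent $\lambda$ of the backpropagated Jacobians and, when $\lambda<0$, on the order $\kappa$ at which their moments begin to grow. At distance $\delta$ from the true weights, the divergence has order $\delta^2$ if $\kappa>2$, $\delta^2\log(1/\delta)$ if $\kappa=2$, $\delta^\kappa$ if $\kappa<2$, $1/\log(1/\delta)$ if $\lambda=0$, and $1$ if $\lambda>0$. All five cases occur at every width. For $\kappa<2$ the network forgets its initial state exponentially fast, yet its Fisher information is infinite in every direction. We show that the log likelihood ratio then converges to a non-Gaussian infinitely divisible field, and that maximum likelihood attains the optimal rate $n^{-1/\kappa}$. As an application, each of the $q$ weights counts as $2/\kappa$ parameters in the Bayesian information criterion, and the prediction risk $q/(2n)$ behind the Akaike information criterion is replaced by a lower bound $q/(\kappa n)$ that holds for every estimator.
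\end{abstract}

\noindent{\bf Keywords:} AIC, BIC, edge of chaos, exploding gradient, Fisher information, Kullback-Leibler divergence, Markovian iterated function system, recurrent neural network.

\section{Introduction}

Recurrent neural networks (RNNs) are trained by minimizing a cross entropy, so their population loss is a Kullback-Leibler (KL) divergence. The shape of this divergence near the true parameter controls the rate of estimation, the minimax bounds and the penalties of model selection. In regular models the shape is quadratic:
\begin{equation}\label{quad}
K(\theta_0,\theta)=\tfrac12(\theta-\theta_0)^\top I(\theta_0)(\theta-\theta_0)+o(|\theta-\theta_0|^2),
\end{equation}
where $I(\theta_0)$ is the Fisher information. Fuh, Kao and Pang \cite{FKP}, building on \cite{Fuh}, obtain an expansion of this type for general hidden Markov models by placing the derivatives of the likelihood in a Markovian iterated function system (MIFS). From it they derive information bounds and the Akaike information criterion (AIC). They check their conditions for a linear RNN, and propose the KL-divergence and AIC for nonlinear ones. This raises the question of what the KL-divergence of a nonlinear RNN actually looks like.

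To make the question precise, consider the standard tanh network
\begin{equation}\label{model}
Y_t\mid Y_{1:t-1}\sim N\big(\mu(X_{t-1}),\Sigma(X_{t-1})\big),\qquad
X_t=f_\theta(X_{t-1},Y_t):=\tanh(WX_{t-1}+UY_t+b).
\end{equation}
Here $Y_t\in\R^d$, the state $X_t$ lies in $\cX=[-1,1]^p$, and $\tanh$ acts on each coordinate. The parameter is $\theta=(W,U,b)\in\R^q$, with $q=p(p+d+1)$. The initial state $x_0$ and the read-out $(\mu,\Sigma)$ are given; Remark \ref{readout} treats an unknown read-out. Let $\ell_n(\theta)$ be the log likelihood of $Y_{1:n}$, and put
\begin{equation}\label{KLdef}
K(\theta_0,\theta)=\lim_{n\to\infty}\frac1nE_{x_0}^{\theta_0}\big[\ell_n(\theta_0)-\ell_n(\theta)\big].
\end{equation}
Where the limit is not known to exist, a bound on $K$ means a bound on every limit point.

Let $\lambda$ be the Lyapunov exponent of the products of the Jacobians $\partial X_t/\partial X_{t-1}$, with the observations held fixed. If $\lambda<0$, let $\kappa$ be the order at which the moments of these products stop decaying. We prove that, for all $p$ and $d$ and almost every $\theta_0$, as $\delta=|\theta-\theta_0|\to0$,
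\begin{equation}\label{five}
K(\theta_0,\theta)\asymp
\begin{cases}
\delta^2, & \lambda<0,\ \kappa>2,\\
\delta^2\log(1/\delta), & \lambda<0,\ \kappa=2,\\
\delta^\kappa, & \lambda<0,\ \kappa<2,\\
1/\log(1/\delta), & \lambda=0\quad\text{(edge of chaos)},\\
1, & \lambda>0\quad\text{(chaos)}.
\end{cases}
\end{equation}
The excluded weights are described by explicit algebraic conditions, and these do not exclude the two boundary cases. Thus \eqref{quad} fails well before the network becomes chaotic. It fails for almost every network once its weights are multiplied by a large constant. For $\lambda<0$ we also find the exact asymptotics of $K$, the limit of the likelihood ratio, the optimal rate of estimation and the cost of a weight in model selection.

The likelihood theory of recursions such as \eqref{model}, for example \cite{SM,Win}, combines contraction on average with a moment condition that makes the score square integrable. This corresponds to the first line of \eqref{five}. In machine learning, exploding gradients are studied as an obstacle to optimization \cite{BSF,PMB}. Ribeiro et al.\ \cite{Rib} bound the growth of the Lipschitz constants of the training loss, and Mikhaeil et al.\ \cite{MMD} show that gradients diverge along chaotic orbits. Neither determines the population loss or its statistical consequences. Rates faster than $n^{-1/2}$ are classical for densities with jumps or cusps \cite{IH} and for threshold autoregressions \cite{Chan}. In \eqref{model} with a linear read-out, by contrast, $\ell_n$ is real analytic for every $n$.

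The mechanism behind \eqref{five} has two known sources. The first is that random affine recursions have power tails. This is due to Kesten \cite{Kes}; see \cite{Gol,GL} for independent coefficients and \cite{Roi} for scalar Markov-dependent ones. The second is that moment Lyapunov exponents govern the separation of nearby random trajectories; see \cite{BS,Bax} for stochastic flows and \cite{Pik} for the physics of noisy synchronization. Three difficulties remain for a network. Its Jacobians neither commute nor are independent. A single noisy output may have to excite all $p$ units and all $q$ weights. Finally, for $\kappa<2$ the divergence is carried by rare episodes in which linearization is invalid. We deal with these by a renewal theorem for the derivative MIFS, a controllability lemma for tanh networks, and a contraction estimate that joins the linear and nonlinear scales.

Section \ref{sec:main} gives the conditions and the main theorems. Model selection is the subject of Section \ref{sec:aic}, examples follow in Section \ref{sec:ex}, and Section \ref{sec:con} lists what remains open. The theorems are proved in the Appendix and the preliminary lemmas in the Supplementary.

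\section{Main Results}\label{sec:main}

We first fix notation, then state three lemmas on the derivative MIFS, and then give the theorems.

\subsection{Notations and Conditions}

Let $g(\cdot|x)$ be the density of $N(\mu(x),\Sigma(x))$, and let $\eta=(\Sigma^{-1}\mu,-\Sigma^{-1}/2)$ be its natural parameter. We impose three conditions, the last two on $\theta_0=(W,U,b)$.

\medskip
C1. The functions $\mu$ and $\Sigma$ are twice continuously differentiable near $\cX$, the matrix $\Sigma$ is positive definite, and $\nabla\eta(x)\ne0$ for Lebesgue almost every $x\in\cX$.

\smallskip
C2. The matrix $W$ is invertible and has no zero entry.

\smallskip
C3. For some $y_*\in\R^d$, the entries of $Uy_*$ are nonzero with distinct absolute values, and $W^{-1}Uy_*$ has no zero entry.

\begin{remark}
C1 holds for any nonconstant affine $\mu$ with constant $\Sigma$. C2 and C3 hold on an open set of full measure for all $p$ and $d$, including a scalar series with many hidden units. No stability, mixing, moment or identifiability condition is assumed.
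\end{remark}

Write $P_x^\theta$ and $E_x^\theta$ for the model started at $x$, and $\cF_t$ for the past at time $t$. Put $f^\theta_{i:j}=f_\theta(\cdot,Y_j)\circ\cdots\circ f_\theta(\cdot,Y_i)$. The index $\theta$ is dropped when it equals $\theta_0$. At $\theta_0$ define
\[
A_t=\partial_xf(X_{t-1},Y_t),\qquad B_t=\partial_\theta f(X_{t-1},Y_t),\qquad A_{i:j}=A_j\cdots A_i,\qquad M_t=1+|Y_t|^2 .
\]
Empty products are the identity, and $|\cdot|$ is the Euclidean or operator norm. The constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line, but do not depend on $n$ or $\delta$.

We extend the read-out to $\cX'=[-2,2]^p$, keeping it twice continuously differentiable with $\Sigma$ positive definite. On $\cX'$, and for bounded $\theta$, the first two $x$-derivatives of $f_\theta(x,Y_t)$ are bounded by $C$, and its first $\theta$-derivative by $CM_t^{1/2}$. Its other second derivatives, and the first two $x$-derivatives of $\log g(Y_t|x)$, are bounded by $CM_t$. Also $|A_t^{-1}|\le Ce^{C|Y_t|}$. Every moment of $M_t$ and of $e^{|Y_t|}$, given $\cF_{t-1}$, is bounded.

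Let $k(x,x')$ be the KL-divergence from $g(\cdot|x)$ to $g(\cdot|x')$, and let $J(x)$ be the Fisher information of $g(\cdot|x)$ about $x$. As in any exponential family on a compact set,
\begin{equation}\label{k}
k(x,x')\asymp|\eta(x')-\eta(x)|^2,\quad v^\top J(x)v\asymp|\nabla\eta(x)v|^2,\quad k(x,x+v)=\tfrac12v^\top J(x)v+O(|v|^3).
\end{equation}

Number the units so that $|(Uy_*)_1|$ is the smallest of the $|(Uy_*)_i|$. We have $\partial_xf_\theta=DW$, where $D=\diag(\sech^2z_i)$ and $z=Wx+Uy+b$. If $|y-\tau y_*|\le1$ and $\tau\to\infty$, then, uniformly in $x\in\cX'$ and $\theta$ near $\theta_0$,
\begin{equation}\label{sat}
f_\theta(x,y)\to x_*:={\rm sign}(Uy_*),\qquad \partial_{(x,\theta)}f_\theta(x,y)\to0,\qquad D/|D|\to\vec e_1\vec e_1^{\,\top}.
\end{equation}
We call such an observation, with $\tau$ large, a \emph{saturating step}. For fixed $\tau$, its conditional probability is bounded below.

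\subsection{Preliminary Results}

The derivative of the state with respect to a change $w_0$ of the initial state and a change $u$ of the weights satisfies $w_t=A_tw_{t-1}+B_tu$. The first lemma shows that the MIFS $(X_t,w_t)$ is nondegenerate. From now on $m=4p+2$.

\begin{lemma}\label{L1}
Assume C1--C3 and let $x\in\cX$.
\begin{enumerate}
\item[(i)] If $(w_0,u)\ne0$, the map $Y_{1:m}\mapsto(X_m,w_m)$ has rank $2p$ almost everywhere. The law of $(X_m,w_m)$ under $P_x$ has a density, and is continuous in total variation as a function of $(x,w_0,u)$.
\item[(ii)] The chain formed by $X_t$ and the line through $A_{1:t}v$, $v\neq0$, is uniformly ergodic.
\item[(iii)] $E_x|\nabla\eta(X_m)A_{1:m}v|\ge c|v|$ for all $v\in\R^p$.
\end{enumerate}
\end{lemma}

By (ii) and the law of large numbers, $n^{-1}\log|A_{1:n}v|$ converges almost surely to a constant $\lambda$ that does not depend on $x$ or on $v\ne0$. Let $\pi$ be the stationary law of $X_t$. Its support $\cS$ is mapped into itself by each $f(\cdot,y)$. The symbols $P$ and $E$ without a subscript refer to the two-sided stationary process. Define
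\begin{equation}\label{kappa}
\Lambda(r)=\lim_{n\to\infty}\frac1n\log\sup_{x\in\cS}E_x|A_{1:n}|^r,\qquad r\ge0 .
\end{equation}
The limit exists by submultiplicativity, and $\Lambda$ is finite and convex with $\Lambda(0)=0$. When $\lambda<0$, put
\[
\kappa=\sup\{r:\Lambda(r)<0\},\qquad \bk=\min(\kappa,2).
\]

The second lemma shows that a negative Lyapunov exponent forces global forgetting. By a \emph{filter} we mean the recursion in \eqref{model} run on the observed data, with some choice of weights and initial state.

\begin{lemma}\label{L2}
Assume C1--C3 and $\lambda<0$. Then $\kappa\in(0,\infty]$. There are $a\in(0,\bk/4]$ and a closed ball $\cN$ about $\theta_0$, on which C2 and C3 hold, with the following properties for every $\theta\in\cN$.
\begin{enumerate}
\item[(i)] Let $L_n$ be the supremum over $\theta'\in\cN$ of the Lipschitz constant of $f^{\theta'}_{1:n}$ on $\cX'$. Then $E_x^\theta L_n^a\le C\rho^n$ for all $x\in\cX$. Hence the stationary filter $X_t^{\theta'}=\lim_nf^{\theta'}_{t-n:t}(x)$ exists almost surely, uniformly in $\theta'\in\cN$.
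\item[(ii)] Let $X_t'$ be a finite collection of filters with weights in $\cN$ and $\cF_0$-measurable initial states. Let $F$ be a function of $(X_t,Y_{t+1},X_t')_{t\ge j}$ that is bounded by $C$ and is $CM_{t+1}$-Lipschitz in each $X_t'$. Then $E^\theta[F|\cF_0]$ is within $C\rho^j$ of the mean of $F$ for the stationary process and filters.
\end{enumerate}
\end{lemma}

In particular, $K(\theta,\theta')=E^\theta k(X_0,X_0^{\theta'})$ exists for $\theta,\theta'\in\cN$. The stationary gradient
\[
G_t=\sum_{j\ge0}A_{t-j+1:t}B_{t-j}=A_tG_{t-1}+B_t
\]
is a $p\times q$ matrix with $E|G_0|^r<\infty$ for $r<\kappa$. Here and below, geometric bounds on $r$th moments are summed by subadditivity if $r\le1$ and by Minkowski's inequality if $r>1$.

The third lemma combines global contraction in the small moment $a$ with local contraction in a moment close to $\bk$. Put $s=\bk-a/2$, so that $s<\bk<s+a$.

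\begin{lemma}\label{L3}
Assume C1--C3 and $\lambda<0$. For $x\in\cS$, $r,\epsilon>0$ and small $\delta$,
\[
E_x\sup\big|f^\theta_{1:n}(x')-f^\theta_{1:n}(x'')\big|^s\le C\rho^n\epsilon^a(r+\delta)^{s-a}.
\]
The supremum is over $|\theta-\theta_0|\le\delta$ and over $x',x''\in\cX'$ within distance $r$ of $x$ with $|x'-x''|\le\epsilon$.
\end{lemma}

\subsection{Main Results}

The Fisher information is the stationary covariance of one increment of the score, $I(\theta_0)=E[G_0^\top J(X_0)G_0]$. Our first theorem gives the tail of the gradient, and with it the exact range in which the information is finite.

\begin{theorem}\label{T1}
Assume C1--C3 and $\lambda<0$. If $\kappa<\infty$, there is a measure $\nu$ on $\cS\times(\R^{p\times q}\setminus\{0\})$, homogeneous of degree $-\kappa$ in the second variable, such that
\begin{equation}\label{rv}
\lim_{\delta\downarrow0}\delta^{-\kappa}E\varphi(X_0,\delta G_0)=\int\varphi(x,\Gamma)\,\nu(dx,d\Gamma)\in\R
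\end{equation}
for every bounded continuous $\varphi$ that vanishes near $\Gamma=0$. Moreover, $\nu\{\nabla\eta(x)\Gamma u\ne0\}>0$ for every $u\ne0$.

If $\kappa>2$, then $I(\theta_0)$ is finite and positive definite. If $\kappa\le2$, then $u^\top I(\theta_0)u=\infty$ for every $u\ne0$.
\end{theorem}

The second theorem is the classification \eqref{five}. Let $\psi(\delta)$ equal $\delta^2$, $\delta^2\log(1/\delta)$ or $\delta^\kappa$ according as $\kappa>2$, $\kappa=2$ or $\kappa<2$. Let $\Pi$ be the projection onto the closed unit ball of $\R^p$.

\begin{theorem}\label{T2}
Assume C1--C3.
\begin{enumerate}
\item[(i)] If $\lambda<0$, then $K(\theta_0,\theta_0+\delta u)/\psi(\delta)\to\cK(u)$ as $\delta\downarrow0$, uniformly for bounded $u$. The function $\cK$ is continuous, positively homogeneous of degree $\bk$, and positive for $u\ne0$. It is given by
\begin{equation}\label{cK}
\cK(u)=\begin{cases}
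\frac12u^\top I(\theta_0)u, & \kappa>2,\\[3pt]
\frac12\int_{1<|\Gamma|\le e}(\Gamma u)^\top J(x)\Gamma u\,\nu(dx,d\Gamma), & \kappa=2,\\[3pt]
\lim_{j\to\infty}\int E_x\,k\big(X_j,f_{1:j}(x+\Pi(\Gamma u))\big)\,\nu(dx,d\Gamma), & \kappa<2.
\end{cases}
\end{equation}
\item[(ii)] If $\lambda=0$, then $c\le K(\theta_0,\theta)\log(1/|\theta-\theta_0|)\le C$ for all $\theta\ne\theta_0$ near $\theta_0$.
\item[(iii)] If $\lambda>0$, then $c\le K(\theta_0,\theta)\le C$ for all $\theta\ne\theta_0$ near $\theta_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The last line of \eqref{cK} has a simple reading. During a fraction of time of order $\delta^\kappa$, the gradient has size $1/\delta$. An error $\delta u$ in the weights then acts as an error $\Gamma u$ of order one in the state. The constant $\cK(u)$ is the resulting loss under the full nonlinear dynamics.
\end{remark}

We turn to estimation. Let $\delta_n\to0$ solve $n\psi(\delta_n)=1$. In the three stable cases, $\delta_n$ is asymptotic to $n^{-1/2}$, $(2/(n\log n))^{1/2}$ and $n^{-1/\kappa}$. Put $Z_n(u)=\ell_n(\theta_0+\delta_nu)-\ell_n(\theta_0)$.

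\begin{theorem}\label{T3}
Assume C1--C3 and $\lambda<0$. The following hold under $P_{x_0}$, for any $x_0\in\cX$.
\begin{enumerate}
\item[(i)] $Z_n$ converges in law, uniformly on compact sets, to a continuous field $Z$ with $EZ(u)=-\cK(u)$ and $Ee^{Z(u)}=1$.

If $\kappa\ge2$, then $Z(u)=u^\top\zeta-\cK(u)$, where $\zeta$ is centered normal with ${\rm Var}(u^\top\zeta)=2\cK(u)$.

If $\kappa<2$, then $Z(l^{1/\kappa}\,\cdot)$ has the law of the sum of $l$ independent copies of $Z$, for every integer $l\geq1$. For $u\ne0$, the variable $Z(u)$ is nondegenerate and infinitely divisible, with no Gaussian component.
\item[(ii)] There is $\delta_*>0$ such that
\begin{equation}\label{global}
\sup_{|\theta-\theta_0|\le\delta_*}\big\{\ell_n(\theta)-\ell_n(\theta_0)+c\,n\psi(|\theta-\theta_0|)\big\}=O_P(1).
\end{equation}
If $\hat\theta_n$ maximizes $\ell_n$ over this fixed ball, then $\hat\theta_n-\theta_0=O_P(\delta_n)$, and $\ell_n(\hat\theta_n)-\ell_n(\theta_0)$ converges in law to $\max Z$.
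\item[(iii)] For bounded $u_n$, the laws of $Y_{1:n}$ under $\theta_0$ and $\theta_0+\delta_nu_n$ are mutually contiguous, so the rate in (ii) also holds under these alternatives. It is optimal: for each $u\ne0$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\ \max_{\theta\in\{\theta_0,\theta_0+\delta_nu\}}P_{x_0}^\theta\big\{|\tilde\theta_n-\theta|\ge\delta_n|u|/2\big\}>0,
\]
where the infimum is over all estimators.
\end{enumerate}
\end{theorem}

\section{AIC Model Selection}\label{sec:aic}

Akaike's criterion \cite{Aka} corrects the maximized log likelihood by its optimism
\begin{equation}\label{opt}
E_{x_0}^\theta\big[\ell_n(\hat\theta_n)-\ell_n(\theta)\big]+nE_{x_0}^\theta K(\theta,\hat\theta_n).
\end{equation}
Using \eqref{quad}, it evaluates each of the two terms as $q/2$. The Bayesian information criterion (BIC) uses \eqref{quad} to approximate the log marginal likelihood by $\ell_n(\hat\theta_n)-\frac q2\log n$. Both calculations change when $\kappa<2$.

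\begin{theorem}\label{T4}
Assume C1--C3 and $\lambda<0$.
\begin{enumerate}
\item[(i)] Let $\varpi$ be a bounded prior density on $\{|\theta-\theta_0|\le\delta_*\}$, continuous and positive at $\theta_0$. Then
\[
\log\int e^{\ell_n(\theta)}\varpi(\theta)\,d\theta=\ell_n(\hat\theta_n)+q\log\delta_n+O_P(1).
\]
For $\kappa<2$ the penalty is therefore $(q/\kappa)\log n$. For $\kappa=2$ it is $\frac q2(\log n+\log\log n)$.
\item[(ii)] Let $\tilde\theta_n$ be any estimators with values in $\cN$. For Lebesgue almost every $\theta\in\cN$,
\[
\limsup_{n\to\infty}\ nE_{x_0}^\theta K(\theta,\tilde\theta_n)\ge\frac q{\min\{\kappa(\theta),2\}} .
\]
\end{enumerate}
\end{theorem}

By (ii), Akaike's value $q/2$ for the second term of \eqref{opt} is unattainable almost everywhere on $\{\kappa<2\}$. For the maximizer over $\cN$, the first term is nonnegative. Hence, almost everywhere on $\{\kappa<1\}$, the upper limit of the optimism exceeds the whole AIC penalty $q$ by a factor of at least $1/\kappa$. By Example \ref{ex2}, this factor can be arbitrarily large on open sets of weights.

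The effect is opposite to the one in singular learning theory \cite{Wat}. There the Fisher information is degenerate, and for a positive prior the coefficient of $\log n$ is at most $q/2$.

\section{Examples}\label{sec:ex}

\begin{example}\label{ex1} Networks with Large Weights.

Fix any read-out and weights satisfying C1--C3, and multiply $(W,U,b)$ by a gain $\gamma\ge1$. Then $A_1=\gamma\diag(\sech^2\gamma z_i)W$, where $z=Wx+UY_1+b$. Each $z_i$ is normal, with bounded mean and with variance bounded above and below. So $E_x\sech^{2r}(\gamma z_i)\asymp1/\gamma$ for each $r>0$. Using the largest coordinate of $Wv$ for the lower bound, we get
\[
E_x|A_1v|^r\asymp\gamma^{r-1}|v|^r,\qquad\text{and hence}\qquad\Lambda(r)=(r-1)\log\gamma+O(1).
\]
Since $\lambda\le\Lambda(r)/r$, it follows that $\lambda<0$ for large $\gamma$, and that $\kappa\to1$ as $\gamma\to\infty$. Every such network therefore has infinite Fisher information at large gain. Its estimation exponent tends to that of a threshold autoregression \cite{Chan}.
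\end{example}

\begin{example}\label{ex2} All Five Regimes at Every Width.

Let $d=p$, let $U$ be invertible, and let $W=\gamma W_1$ with $W_1$ as in C2. Fix the read-out at $\mu(x)=-U^{-1}Wx$ and $\Sigma=I$. Then C1--C3 hold. At the true weights, $WX_{t-1}+UY_t=U\epsilon_t$ with $\epsilon_t$ i.i.d.\ standard normal. Indexing by $\gamma$, we obtain
\[
\lambda_\gamma=\lambda_1+\log\gamma,\qquad\Lambda_\gamma(r)=\Lambda_1(r)+r\log\gamma .
\]
Thus $\lambda=0$ and $\lambda>0$ both occur. Given $r>0$, choose $\gamma$ with $\Lambda_\gamma(r)=0$. By \eqref{grow} below, $\lambda_\gamma<0$, and so $\kappa=r$.

Small values of $\kappa$ persist on open sets. Indeed, \eqref{moment} below and H\"older's inequality show that, for $r'>\kappa$ and some $n$, we have $E_x|A_{1:n}v|^{r'}>2$ for all unit $v$. Here the left side does not depend on $x$. By continuity and compactness, the inequality holds for all $x$ at nearby weights, so $\kappa(\theta)<r'$ there.

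For one unit with $U=1$ and $b=0$, the index solves $|W|^\kappa E\sech^{2\kappa}\epsilon_1=1$. Numerically, the Fisher information becomes infinite at $|W|\approx1.47$, the rate $1/n$ is reached at $|W|\approx1.65$, and chaos begins at $|W|\approx2.12$.
\end{example}

\section{Conclusion}\label{sec:con}

We have classified the local behaviour of the KL-divergence for generic tanh networks of any width. The quadratic theory holds in only one of five regimes. Throughout the stable range, the single index $\kappa$ determines the order of the divergence, the optimal rate of estimation and the BIC penalty.

Several questions remain. For $\lambda\ge0$ we give the order of the divergence, but neither its constant nor a theory of estimation. For $\kappa<2$ we bound the optimism \eqref{opt} from below but do not compute it. Our results on maximum likelihood concern a fixed neighbourhood of the true weights. Gated networks would need their own version of Lemma \ref{L1}. Discrete outputs would need a different method, because the state then has no transition density.

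\appendix
\section{Appendix: Proofs of the Main Results}

\subsection{Proof of Theorem \ref{T1}}

By Lemma \ref{L1}(i), the pair $(X_0,G_0u)$ has a density for $u\ne0$. Together with C1, \eqref{k} and $E|G_0|^2<\infty$, this proves the claim about $I(\theta_0)$ for $\kappa>2$. The claim for $\kappa\le2$ follows from \eqref{lowtail} below. So let $\kappa<\infty$, and take all initial states in $\cS$.

We use transfer operators and a Tauberian argument as in \cite{GL}, and implicit renewal and symmetrization as in \cite{Gol}. Two classical theorems are needed.
\begin{itemize}
\item \emph{Analytic Fredholm theorem} \cite{Ste}. Let $Q_z$ be a holomorphic family of compact operators on a Banach space, over a connected open set, with $I-Q_z$ invertible at some point. Then $(I-Q_z)^{-1}$ is meromorphic, with poles only where $1$ is an eigenvalue of $Q_z$.
\item \emph{Wiener--Ikehara theorem} \cite[Chapter III]{Kor}. Let $S$ be nondecreasing and vanish on $(-\infty,0)$. If $\int e^{-wt}dS(t)-c_0/(w-1)$ converges for $\Re w>1$ and extends continuously to $\Re w\ge1$, then $e^{-t}S(t)\to c_0$.
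\end{itemize}

\emph{Step 1: a positive eigenfunction.} For $\Re z>0$, define on $C(\cS\times\mathbb S^{p-1})$
\[
T_z\phi(x,v)=E_x\big[|A_1v|^z\phi(X_1,A_1v/|A_1v|)\big].
\]
Since $|A_1|\le C$, this family is holomorphic. By Lemma \ref{L1}(i) and the Arzel\`a--Ascoli theorem, $T_z^m$ is compact. The spectral radius of $T_\kappa$ is $e^{\Lambda(\kappa)}=1$.

The norm of $\sum_nt^nT_\kappa^n1$ tends to infinity as $t\uparrow1$. Otherwise $R=\sum_nT_\kappa^n1$ would be bounded, and $T_\kappa R=R-1\le\rho R$ would force a smaller spectral radius. The normalized sums $h_t$ therefore satisfy $h_t-T_\kappa h_t\to0$. By compactness they have a limit point $h\ge0$ of norm one, with $T_\kappa h=h$.

Extend $h$ by $h(x,tv)=|t|^\kappa h(x,v)$. It inherits the inequality $h(x,v+v')\le2^\kappa\{h(x,v)+h(x,v')\}$, so the zeros of $h(x,\cdot)$ form a subspace. Suppose $h(x,v)=0$ with $v\ne0$. Then $h(X_n,A_{1:n}v)=0$ almost surely. For $n\ge m$ this pair has a density, so $h(X_n,\cdot)\equiv0$ almost surely. Letting $n\to\infty$ shows that $h$ vanishes $\pi$-almost everywhere, and hence on $\cS$. This is a contradiction.

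Thus $h(x,v)\asymp|v|^\kappa$. For a matrix $\Gamma$, put $H(x,\Gamma)=\sum_ih(x,\Gamma\vec e_i)\asymp|\Gamma|^\kappa$. Then $H(X_n,A_{1:n}\Gamma)$ is a martingale, and
\begin{equation}\label{moment}
E_x|A_{1:n}\Gamma|^\kappa\asymp|\Gamma|^\kappa\quad\text{uniformly in }n,\qquad\text{while}\qquad E_x|A_{1:n}|^{\kappa/2}\le C\rho^n .
\end{equation}
We deduce that
\begin{equation}\label{green}
\sum_{n\ge0}P_x\{|A_{1:n}|>r\}\le Cr^{-\kappa}\quad(r>0),\qquad
\sum_{n\ge0}P_x\{|A_{1:n}v|>r\}\ge c(|v|/r)^\kappa\quad(r\ge|v|).
\end{equation}
For the first bound, let $\tau$ be the first time that $|A_{1:n}|>r$. Given $\cF_\tau$, the expected number of exceedances is at most $C(|A_{1:\tau}|/r)^{\kappa/2}\le C(|A_{1:\tau}|/r)^\kappa$. Optional stopping gives $E_x[|A_{1:\tau}|^\kappa;\tau<\infty]\le C$. For the second bound, stop $h(X_n,A_{1:n}v)$ when $|A_{1:n}v|>r$. The stopped martingale is bounded by $Cr^\kappa$, and it tends to zero if it is never stopped.

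\medskip
\emph{Step 2: renewal for vectors.} For $0<\Re z<\kappa$, let
\[
R_z=\sum_nT_z^n=(I-T_z^m)^{-1}\sum_{j<m}T_z^j .
\]
This extends meromorphically to $\Re z>0$. For $r\in(\kappa/2,\kappa)$, H\"older's inequality and \eqref{moment} give $\|T_r^n\|\le C\rho^{n(\kappa-r)}$. Hence $\|R_r\|\le C/(\kappa-r)$, and the pole at $\kappa$ is at most simple.

There is no other pole on the line $\Re z=\kappa$. Indeed, let $T_z^m\phi=\phi$ with $z=\kappa+\ii t$ and $t\ne0$. The continuous function $\phi_1=T_\kappa^m|\phi|-|\phi|$ is nonnegative. Given $X_m$ and the direction of $A_{1:m}v$, the length $|A_{1:m}v|$ has a density, so its power $|A_{1:m}v|^{\ii t}$ is not constant. The triangle inequality is therefore strict, and $\phi_1>0$ wherever $\phi\ne0$. Thus $|\phi|\le\epsilon+C_\epsilon\phi_1$ for every $\epsilon>0$. The series $\sum_nT_\kappa^{nm}\phi_1$ telescopes and is bounded by \eqref{moment}, so its terms tend to zero. Then $|\phi|\le T_\kappa^{nm}|\phi|\le C\epsilon+o(1)$, which gives $\phi=0$.

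Fix $x$, a unit vector $v$ and a continuous $\phi\ge0$. With $v_n=A_{1:n}v$, let
\[
\sigma(dt)=\sum_nE_x\big[\phi(X_n,v_n/|v_n|);\ \log|v_n|\in dt\big].
\]
Then $\int e^{zt}\sigma(dt)=R_z\phi(x,v)$, and the part of the integral over $t<0$ is holomorphic on $\Re z>0$. Apply the Wiener--Ikehara theorem to $dS=e^{(\kappa+1)t}1_{\{t\ge0\}}\sigma(dt)$, with $w=\kappa+1-z$. It shows that $e^{\kappa t}\sigma(t+\cdot)$ converges vaguely as $t\to\infty$.

For a vector or matrix $\Gamma$, write $\cU\varphi(x,\Gamma)=\sum_{n\ge0}E_x\varphi(X_n,A_{1:n}\Gamma)$. By the Stone--Weierstrass theorem and \eqref{green}, $\delta^{-\kappa}\cU\varphi(x,\delta v)$ converges as $\delta\downarrow0$. This holds for every vector $v$ and every bounded continuous $\varphi$ that vanishes near $v=0$.

\medskip
\emph{Step 3: renewal for matrices.} Let $\varphi$ be bounded and Lipschitz on $\cS\times\R^{p\times q}$, and vanish near $\Gamma=0$. Put $\alpha=\min(1,\kappa/2)$. Summing \eqref{green} over dyadic levels gives $\sum_nE_x[|A_{1:n}|^\alpha;|A_{1:n}|>r]\le Cr^{\alpha-\kappa}$. Therefore
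\begin{equation}\label{holder}
|\cU\varphi(x,\Gamma)-\cU\varphi(x,\Gamma')|\le C|\Gamma-\Gamma'|^\alpha(|\Gamma|+|\Gamma'|)^{\kappa-\alpha}.
\end{equation}

Let $s_2(\Gamma)$ be the distance from $\Gamma$ to the matrices of rank at most one. We claim that $F(x,\Gamma)=\limsup_nE_xs_2(A_{1:n}\Gamma)^\kappa$ vanishes. By \eqref{moment}, $F\le Cs_2^\kappa$, so $F^*=\sup F/H$ is finite. By Fatou's lemma, $F(x,\Gamma)\le E_xF(X_{m+1},\Gamma')$, where $\Gamma'=A_{1:m+1}\Gamma$.

For $\Gamma\ne0$, the first row of $WA_{1:m}\Gamma$ is almost surely nonzero. A saturating step then produces the event $\{s_2(\Gamma')<\epsilon|\Gamma'|\}$. By lower semicontinuity and compactness, this event carries a fraction at least $c_\epsilon>0$ of $E_xH(X_{m+1},\Gamma')=H(x,\Gamma)$. On it, $F/H\le C\epsilon^\kappa$. If $F^*>C\epsilon^\kappa$, we would get $F^*\le F^*-c_\epsilon(F^*-C\epsilon^\kappa)$, which is impossible. Hence $F^*=0$.

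For fixed $n$ and small $\delta$, we have $\cU\varphi(x,\delta\Gamma)=E_x\cU\varphi(X_n,\delta A_{1:n}\Gamma)$. Replace $A_{1:n}\Gamma$ by a nearest matrix $v\zeta^\top$ of rank at most one. By \eqref{holder}, H\"older's inequality and the claim, the error divided by $\delta^\kappa$ tends to zero as $n\to\infty$, uniformly in $\delta$. Step 2 applies to $(x,v)\mapsto\varphi(x,v\zeta^\top)$. By dominated convergence, $\delta^{-\kappa}\cU\varphi(x,\delta\Gamma)$ therefore converges for every $(x,\Gamma)$.

\medskip
\emph{Step 4: the tail measure.} By \eqref{moment}, $|\cU\varphi(x,\Gamma)|\le C|\Gamma|^{\kappa/2}$, which is integrable at $\Gamma=G_0$. Stationarity gives
\[
E\varphi(X_0,\delta G_0)=E\big[\cU\varphi(X_1,\delta G_1)-\cU\varphi(X_1,\delta A_1G_0)\big].
\]
After division by $\delta^\kappa$, the integrand converges by Step 3. By \eqref{holder} it is dominated by the integrable variable $C|B_1|^\alpha(|G_0|+|G_1|)^{\kappa-\alpha}$. So the limit in \eqref{rv} exists for Lipschitz $\varphi$. In particular, $P\{|G_0|>r\}\le Cr^{-\kappa}$. The limits define $\nu$, and this tail bound extends \eqref{rv} to continuous $\varphi$. Rescaling $\delta$ gives homogeneity.

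\medskip
\emph{Step 5: positivity.} Fix $u\ne0$ and put $w_t=G_tu$. Given the whole process, draw $w'_{-j}$ from the conditional law of $w_{-j}$ given $X_{-j}$. Since $(X_0,w_0)$ has a density, $P\{R^{-1}\le|w_0-w_0'|\le R\}>0$ for some $R$. For $r\ge R$, let
\[
\mathcal E_j=\big\{|w_{-j}-w'_{-j}|\le R,\ |A_{-j+1:0}(w_{-j}-w'_{-j})|>2r\big\}.
\]
By \eqref{green}, $\sum_jP(\mathcal E_j)\ge cr^{-\kappa}$. Exchanging $w_{-j}$ and $w'_{-j}$ preserves $\mathcal E_j$ and their joint law with $(X_{-j},Y_{-j+1:0})$. On $\mathcal E_j$, one of the two resulting values of $w_0$ has norm above $r$. Hence $P(\mathcal E_j)\le2P(\mathcal E_j,|w_0|>r)$.

Let $N$ count the $j\ge0$ with $|A_{-j+1:0}|>r':=2r/R$. We have shown that $E[N;|w_0|>r]\ge cr^{-\kappa}$. On the other hand, \eqref{green} and \eqref{moment} give
\[
EN^2\le2\sum_{i,j\ge0}P\Big\{|A_{i+1:i+j}|>\frac{r'}{\min(1,|A_{1:i}|)}\Big\}\le Cr^{-\kappa}\sum_iE\min(1,|A_{1:i}|)^\kappa\le Cr^{-\kappa}.
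\]
The Cauchy--Schwarz inequality now yields $P\{|G_0u|>r\}\ge cr^{-\kappa}$.

The variable in Lemma \ref{L1}(iii) is bounded by $C|v|$, so it exceeds $c|v|$ with probability at least $c$. Also $G_m-A_{1:m}G_0$ has all moments. Hence, for large $r$,
\begin{equation}\label{lowtail}
P\{|\nabla\eta(X_m)G_mu|>r\}\ge cr^{-\kappa}.
\end{equation}
With \eqref{rv}, this proves the positivity statement. \qed

\subsection{Proof of Theorem \ref{T2}(i)}

Let $\delta$ be small. All suprema are over $|\theta-\theta_0|\le\delta$. Put
\[
\gamma_t=\min\{1,\delta(1+|G_t|)\},\qquad D_t=\delta+\sup|X_t^\theta-X_t| .
\]
By Theorem \ref{T1} and the moment bounds on $G_0$,
\begin{equation}\label{gam}
E\gamma_0^r\le C\psi(\delta)\ \text{ if }r>\bk\text{ or }r=2,\qquad E\gamma_0^r=o(\psi(\delta))\ \text{ if }r>2\text{ and }\kappa\ge2 .
\end{equation}
We approximate the filter by linearizing up to time $t-j$ and then running the exact recursion:
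\[
X_t^{\theta,j}=f^\theta_{t-j+1:t}\big(X_{t-j}+\Pi(G_{t-j}(\theta-\theta_0))\big).
\]

\begin{lemma}\label{L4}
For $j\ge0$ and $r\ge s$,
\begin{align}
E\sup|X_0^\theta-X_0^{\theta,j}|^r&\le C\rho^jE\gamma_0^{s+a}\le C\rho^j\psi(\delta),\label{approx}\\
E[D_j^s\mid\cF_0]&\le C\rho^jD_0^s+C\delta^s .\label{drift}
\end{align}
The bounds \eqref{gam} also hold for $D_0$. If $\kappa<2$, then $P\{D_0>t\}\le C(\delta/t)^\kappa$ for all $t>0$.
\end{lemma}

\begin{proof}
The points $X_0^{\theta,1}$ and $X_0^{\theta,0}$ lie within $CM_0\gamma_{-1}$ of $X_0$, and within $CM_0\gamma_{-1}^2$ of each other. This is trivial if $\gamma_{-1}=1$. Otherwise it follows from Taylor's formula, the identity $G_0=A_0G_{-1}+B_0$ and the inequality $|v-\Pi v|\le|v|^2$. Lemma \ref{L3} then gives
\[
E\sup|X_j^{\theta,j+1}-X_j^{\theta,j}|^s\le C\rho^jE\big[\gamma_{-1}^{2a}\gamma_{-1}^{s-a}\big].
\]
Since $X_0^{\theta,j}\to X_0^\theta$, summation proves \eqref{approx} for $r=s$. Larger $r$ follow because the states are bounded.

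For \eqref{drift}, write
\[
X_j^\theta-X_j=f^\theta_{1:j}(X_0^\theta)-f^\theta_{1:j}(X_0)+\sum_{i=1}^j\big\{f^\theta_{i+1:j}(f_\theta(X_{i-1},Y_i))-f^\theta_{i+1:j}(X_i)\big\}.
\]
Apply Lemma \ref{L3} with $r=\epsilon=D_0$ to the first difference, and with $r=\epsilon=C\delta M_i$ to the others. The remaining claims follow from $D_0\le2\gamma_0+\sup|X_0^\theta-X_0^{\theta,0}|$, \eqref{approx} and Markov's inequality.
\end{proof}

Let $\theta=\theta_0+\delta u$. We take $|u|\le1$; other bounded sets only change the constants.

Suppose $\kappa\ge2$. By \eqref{gam} and Lemma \ref{L4}, the quantities $E|X_0^\theta-X_0^{\theta,0}|^2$, $ED_0^3$ and $P\{\delta|G_0|>1\}$ are all $o(\psi(\delta))$. So \eqref{k} gives
\begin{equation}\label{trunc}
K(\theta_0,\theta)=\tfrac12\delta^2u^\top E\big[G_0^\top J(X_0)G_0;\ |G_0|\le1/\delta\big]u+o(\psi(\delta)).
\end{equation}
For $\kappa>2$, the expectation tends to $I(\theta_0)$. For $\kappa=2$, split it into the shells $e^i<|G_0|\le e^{i+1}$. By \eqref{rv}, their contributions converge to $\int_{1<|\Gamma|\le e}\Gamma^\top J\Gamma\,d\nu$, because homogeneity makes spheres $\nu$-null. This matrix is positive definite by Theorem \ref{T1}.

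Now suppose $\kappa<2$. We use the following consequence of \eqref{rv}. If $\Phi(\delta,x,\Gamma)$ is continuous for $\delta\geq0$ and $|\Phi|\le C\{\min(1,|\Gamma|^2)+\delta^2\}$, then
\begin{equation}\label{window}
\delta^{-\kappa}E\Phi(\delta,X_0,\delta G_0)\to\int\Phi(0,x,\Gamma)\,d\nu .
\end{equation}
Indeed, the regions $|\Gamma|\le\epsilon$ and $|\Gamma|\ge1/\epsilon$ contribute at most $C(\epsilon^{2-\kappa}+\epsilon^\kappa+\delta^{2-\kappa})$. On the rest, $\Phi$ converges uniformly. The convergence is also uniform over any further compact parameter in which $\Phi$ is jointly continuous.

For fixed $j$, the conditional mean $E[k(X_j,X_j^{\theta,j})|\cF_0]$ has this form. So $\delta^{-\kappa}Ek(X_0,X_0^{\theta,j})$ converges, uniformly in $u$, to the $j$th integral in the last line of \eqref{cK}. Next,
\[
|k(x,x')-k(x,x'')|\le C|x'-x''|\,(|x'-x|+|x'-x''|).
\]
By Lemma \ref{L4} and the Cauchy--Schwarz inequality, $|K(\theta_0,\theta)-Ek(X_0,X_0^{\theta,j})|\le C\rho^j\delta^\kappa$. This proves the uniform convergence, the formula and the continuity of $\cK$. Homogeneity follows by rescaling $\delta$.

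For positivity, fix $u\ne0$ and choose $R$ with $c_0=\nu\{|\nabla\eta(x)\Gamma u|>3,\ |\Gamma|<R\}>0$. For small $\epsilon$, Taylor's formula, \eqref{rv} and \eqref{approx} with $j=0$ give
\[
\liminf_{\delta\downarrow0}\delta^{-\kappa}P\{|\eta(X_0^\theta)-\eta(X_0)|>\epsilon\}\ge c_0\epsilon^{-\kappa}-C\epsilon^{-s}.
\]
The right side is positive for small $\epsilon$, since $s<\kappa$. By \eqref{k}, $\cK(u)>0$. \qed

\subsection{Proof of Theorem \ref{T2}(ii) and (iii)}

We show that the logarithm of the filter error behaves like a random walk on $[\log\delta,0]$ with drift $\lambda$. We then apply test functions in the manner of \cite{Lam}.

\medskip
\emph{Step 1: a corrected logarithm.} By Lemma \ref{L1}(ii), $E_x\log|A_{1:n}v|-n\lambda$ converges to a limit $\cL(x,v)$, with error at most $C\rho^n$. The limit satisfies
\[
|\cL(x,v)-\log|v||\le C,\qquad E_x\cL(X_1,A_1v)=\cL(x,v)+\lambda .
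\]
If $\epsilon=|v-v'|/|v|\le1/2$, the $n$th approximations at $v$ and $v'$ differ by at most $2\epsilon E_x|A_{1:n}||A_{1:n}^{-1}|\le C^n\epsilon$. Taking $n$ to be a small multiple of $\log(1/\epsilon)$ gives $|\cL(x,v)-\cL(x,v')|\le C\epsilon^\alpha$ for some $\alpha\in(0,1]$.

By a saturating step, each increment of $\cL(X_n,A_{1:n}v)$ is at most $-1$ with conditional probability at least $c$. For $r>0$ we have $e^{rt}\ge1+rt+c_r1_{\{t\le-1\}}$. Hence, when $\lambda\ge0$,
\begin{equation}\label{grow}
E_x|A_{1:n}v|^r\ge c(1+c)^n|v|^r\qquad\text{for every }r>0,\text{ with }c=c(r).
\end{equation}

\emph{Step 2: the error process.} Let $\theta=\theta_0+\delta u$ with $|u|=1$, and put $T=\log(1/\delta)$. Let $X'_t$ be the $\theta$-filter. The chain $(X_t,X_t')$ is Feller on a compact space. So each limit point in \eqref{KLdef} equals $Ek(X_0,X_0')$ under some stationary law of this chain. Fix any such law; our constants do not depend on it. Put
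\[
\Delta_t=X_t'-X_t,\qquad V_t=\max\{\cL(X_t,\Delta_t),-T\},\qquad\mathcal R=e^{\alpha V_0}+e^{-\alpha(V_0+T)},
\]
with $\cL(x,0)=-\infty$. Then $e^{V_t}\asymp|\Delta_t|+\delta$. We claim that, for each fixed $R>0$ and all small $\delta$,
\begin{gather}
|V_1-V_0|\le C(1+|Y_1|),\qquad\big|E[V_1-V_0|\cF_0]-\lambda\big|\le C\mathcal R,\label{V1}\\
P\big\{V_1\le\max(V_0-R,-T)\,\big|\,\cF_0\big\}\ge c_R,\qquad P\{V_0>-T+R\}\ge c_R.\label{V2}
\end{gather}

Since $W$ is invertible, the ratio $(|\Delta_1|+\delta)/(|\Delta_0|+\delta)$ and its inverse are at most $e^{C(1+|Y_1|)}$. This gives the first bound in \eqref{V1}. It also gives the second when $|\Delta_0|\le\delta$. Otherwise,
\[
\frac{|\Delta_1-A_1\Delta_0|+\delta}{|A_1\Delta_0|}\le\epsilon:=e^{C(1+|Y_1|)}\Big(|\Delta_0|+\frac\delta{|\Delta_0|}\Big).
\]
So $V_1-V_0$ differs from $\cL(X_1,A_1\Delta_0)-\cL(X_0,\Delta_0)$ by at most $C(1+|Y_1|)\epsilon^\alpha$. For small $\epsilon$ this is Step 1, the truncation at $-T$ being inactive. For other $\epsilon$ it holds because both increments are $O(1+|Y_1|)$. Taking conditional expectations proves \eqref{V1}.

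The first bound in \eqref{V2} follows from \eqref{sat}. For the second, consider $w_t=A_tw_{t-1}+B_tu$ from any $(x,w_0)$. By Lemma \ref{L1}(i), two input words lead to the same $X_m$ with different $w_m$. By \eqref{grow}, a common continuation makes the difference arbitrarily large. Hence, for every $R'$, we have $|w_n|>2R'$ with positive probability for some $n$. By compactness, $n$ can be bounded by some $n_0$, and the probability bounded below, uniformly over $x\in\cX$, $|w_0|\le R'$ and $|u|=1$.

If $\Delta_0=\delta w_0$, then $\Delta_n/\delta-w_n\to0$ as $\delta\to0$, uniformly for bounded $w_0$ and bounded inputs. So from every state, $\max_{0\le n\le n_0}V_n>-T+R$ with probability bounded below. Stationarity completes the proof of \eqref{V2}.

\medskip
\emph{Step 3: lower bounds.} Let $N_t=(V_t+T-R)_+$ with $R$ large. If $\lambda>0$, convexity and \eqref{V1} give
\[
E[N_1-N_0|\cF_0]\ge\tfrac\lambda21_{\{N_0>0\}}-Ce^{\alpha V_0}.
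\]
Now let $\lambda=0$. On $\{N_0>0\}$ we have $N_1^2-N_0^2\ge2N_0(V_1-V_0)+(V_1-V_0)_+^2$. There the negative part of $V_1-V_0$ has conditional mean at least $c$, by \eqref{V2}. So \eqref{V1} gives $E[(V_1-V_0)_+^2|\cF_0]\ge c-C\mathcal R$, with $c$ independent of $R$. Also $(1+N_0)e^{-\alpha(V_0+T)}\le Ce^{-\alpha R}$ there. For large $R$ it follows that
\[
E[N_1^2-N_0^2|\cF_0]\ge c1_{\{N_0>0\}}-CTe^{\alpha V_0}.
\]
In both cases the left side has mean zero. By \eqref{V2}, $Ee^{\alpha V_0}\ge c$ if $\lambda>0$, and $Ee^{\alpha V_0}\ge c/T$ if $\lambda=0$.

As in the proof of \eqref{grow}, $E[e^{\alpha V_1}|\cF_0]\ge(1+c)e^{\alpha V_0}$ on $\{-T+R\le V_0\le-R\}$, for large $R$. Stationarity then gives
\[
Ee^{\alpha V_0}\le C\delta^\alpha+CP\{V_0>-R\}.
\]

It remains to show that $E[k(X_{m+1},X'_{m+1})|\cF_0]\ge c$ on $\{V_0>-R\}$. On this event $|\Delta_0|$ is bounded below. By continuity and compactness, it suffices to prove positivity when $\delta=0$ and $\Delta_0\ne0$. A saturating step makes $\Delta_1$ small, and $\Delta_1\ne0$ because $f(\cdot,y)$ is injective. Lemma \ref{L1}(iii) then gives
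\[
E\big[|\eta(X'_{m+1})-\eta(X_{m+1})|\,\big|\,\cF_1\big]\ge c|\Delta_1|-C|\Delta_1|^2>0 .
\]
Thus $Ek(X_0,X_0')\ge cP\{V_0>-R\}$, and both lower bounds follow.

\medskip
\emph{Step 4: upper bounds.} For $\lambda>0$, it is enough that $k$ is bounded. Let $\lambda=0$. The function $\phi(r)=r_++e^{-\alpha r_+/2}-1$ is convex, nondecreasing and $1$-Lipschitz. Redefine $N_t=\phi(-V_t-R)$, with $R$ large.

Suppose $-T/2\le V_0<-R$, and put $r=-V_0-R$. Then $\phi(r+t)-\phi(r)\ge\phi'(r)t+ce^{-\alpha r/2}1_{\{t\ge1\}}$ for all $t$, while $\mathcal R\le2e^{-\alpha R}e^{-\alpha r}$. If instead $V_0\ge-R$, then $N_0=0$, and $N_1\ge\phi(1)$ with probability bounded below. By \eqref{V1} and \eqref{V2}, in both cases
\[
E[N_1-N_0|\cF_0]\ge ce^{\alpha V_0}\qquad\text{on }\{V_0\ge-T/2\}.
\]
Let $F(r)=-(T/4-r)_+^2$. Its derivative is nonnegative and $2$-Lipschitz. For large $T$, we have $F'(N_0)=0$ if $V_0<-T/2$, and $F'(N_0)\ge T/4$ if $V_0\ge-T/8$. Hence
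\[
0=E[F(N_1)-F(N_0)]\ge E[F'(N_0)(N_1-N_0)]-C\ge cT\,E[e^{\alpha V_0};V_0\ge-T/8]-C .
\]
Therefore $Ek(X_0,X_0')\le CEe^{\alpha V_0}\le C/T+C\delta^{\alpha/8}$. \qed

\subsection{Proof of Theorem \ref{T3}}

For the stationary process, put
\[
\xi_t(\theta)=\log g(Y_t|X_{t-1}^\theta)-\log g(Y_t|X_{t-1}),\qquad S_n(\theta)=\sum_{t=1}^n\xi_t(\theta).
\]
By uniform ergodicity, the process started at $x_0$ can be coupled with the stationary one so that the pairs $(X_t,Y_t)$ eventually agree. By Lemma \ref{L2}(i), $\ell_n(\theta)-\ell_n(\theta_0)-S_n(\theta)$ is then the partial sum of a series that almost surely converges uniformly on $\cN$. Its terms are continuous and vanish at $\theta_0$. So the difference is bounded, and it tends to zero uniformly in $n$ as $\theta\to\theta_0$. It thus suffices to prove the convergence in (i) and the bound \eqref{global} for $S_n$.

We keep the notation of Lemma \ref{L4}. Note that $\psi(\epsilon\delta)\le\epsilon^{\bk/2}\psi(\delta)$ for $\epsilon\le1$ and small $\delta$.

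\medskip
\emph{Step 1: modulus of continuity.} For $\epsilon\le1$, let $\osc$ denote the largest difference over pairs $\theta,\theta'$ within $\delta$ of $\theta_0$ and within $\epsilon\delta$ of each other. We show that
\begin{equation}\label{osc}
E\osc S_n\le C\epsilon^c(N+\sqrt N),\qquad N=n\psi(\delta).
\end{equation}
Let $\sigma=1$ if $\kappa>1$, and $\sigma=3\kappa/4$ otherwise. Then $\sigma<\kappa$, and both $E\gamma_0^{2\sigma}$ and $ED_0^{2\sigma}$ are at most $C\psi(\delta)$. Put $O_t=\epsilon\delta+\osc X_t^\theta$. We have
\[
\osc X_j^{\theta,j}\le C^{j+1}\big\{\min(1,\epsilon\delta|G_0|)+\epsilon\delta(M_1+\dots+M_j)\big\}.
\]
With \eqref{approx}, this gives $EO_0^{2\sigma}\le C^{j+1}\psi(\epsilon\delta)+C\rho^j\psi(\delta)$. Taking $j$ to be a small multiple of $\log(1/\epsilon)$, we get $EO_0^{2\sigma}\le C\epsilon^c\psi(\delta)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{DO}
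E(D_0O_0)^\sigma+E(\gamma_0O_0)^\sigma\le C\epsilon^c\psi(\delta).
\end{equation}

The remainder $R_t=X_t^\theta-X_t-G_t(\theta-\theta_0)$ satisfies $\osc(R_t-A_tR_{t-1})\le CM_tD_{t-1}O_{t-1}$, by Taylor's formula. Iterating backwards and using $\sigma<\kappa$ gives $E(\osc R_0)^\sigma\le C\epsilon^c\psi(\delta)$.

Write $\xi_1(\theta)=\zeta_1^\top(\theta-\theta_0)/\delta+r_1(\theta)$, where
\[
\zeta_1=1_{\{\delta|G_0|\le1\}}\,\delta G_0^\top\nabla_x\log g(Y_1|X_0).
\]
The shifts $\zeta_t$ are martingale differences with $E|\zeta_t|^2\le C\psi(\delta)$. They contribute at most $C\epsilon\sqrt N$ to \eqref{osc}. On $\{\delta|G_0|\le1\}$, the remainder $R_0$ is bounded and $\osc r_1\le CM_1(\osc R_0+D_0O_0)$. Elsewhere $\gamma_0=1$ and $\osc r_1\le CM_1\gamma_0O_0$. A bounded nonnegative variable is at most a constant times its $\sigma$th power. So \eqref{DO} and the bound on $\osc R_0$ give $E\osc r_1\le C\epsilon^c\psi(\delta)$. This proves \eqref{osc}. In particular, $Z_n$ is tight on compact sets.

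\medskip
\emph{Step 2: localization.} The sum $S_n(\theta)$ is a martingale minus $\sum_{t<n}k_t$, where $k_t=k(X_t,X_t^\theta)\ge0$. The martingale has variance at most $CnED_0^2$. By Lemma \ref{L2}(ii), $|{\rm Cov}(k_0,k_j)|\le C\rho^jEk_0$. Hence ${\rm Var}\,S_n(\theta)\le CN$.

On the shell $\delta/2\le|\theta-\theta_0|\le\delta$, Theorem \ref{T2} gives $ES_n(\theta)\le-3c_1N$ for some $c_1>0$. For $N\ge1$, take $\epsilon=N^{-1/(2q)}$ and an $\epsilon\delta$-net of the shell with at most $C\sqrt N$ points. Chebyshev's inequality on the net and \eqref{osc} give
\[
P\Big\{\sup_{\rm shell}S_n>-c_1N\Big\}\le CN^{-1/2}+C\epsilon^c\le CN^{-c}.
\]
For $\delta=2^i\delta_n\le2\delta_*$ we have $N\ge2^{i\bk/2}$. So these probabilities are summable in $i$, uniformly in $n$. Together with tightness on compact sets, this proves \eqref{global}. The other claims in (ii) follow from \eqref{global} and (i).

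\medskip
\emph{Step 3: finite-dimensional laws.} Fix finitely many $u_i\in\R^q$ and $b_i\in\R$. Put $\delta=\delta_n\max(1,\max_i|u_i|)$, so that $\psi(\delta)\asymp1/n$. Define
\[
\bar\xi_t=\sum_ib_i\xi_t(\theta_0+\delta_nu_i),\qquad\chi_t=E[e^{\ii\bar\xi_{t+1}}-1|\cF_t],\qquad
\beta_n^{(j)}=nE\big[e^{\ii(\bar\xi_1+\dots+\bar\xi_j)}\chi_j\big].
\]
Then $|\bar\xi_t|+D_t\le CM_tD_{t-1}$ and $|\chi_t|\le CD_t^2\le CD_t^s$. By \eqref{drift}, $ED_0\le C\delta^{\min(s,1)}$. Since $s+\min(s,1)>\bk$, a second use of \eqref{drift} gives
\begin{equation}\label{anti}
nE\big[|\bar\xi_0|\,|\chi_j|\big]\le C\rho^jnED_0^{1+s}+Cn\delta^sED_0\le C\rho^jnED_0^{1+s}+Cn^{-c}.
\end{equation}
Here $nED_0^{1+s}$ is bounded, and it tends to zero if $\kappa\ge2$. The left side of \eqref{anti} bounds $|\beta_n^{(j+1)}-\beta_n^{(j)}|$.

We now telescope the characteristic function, a device used for stable limits in \cite{BJMW}. Let $\phi_t=Ee^{\ii(\bar\xi_1+\dots+\bar\xi_t)}$ and $r=\lceil\log^2n\rceil$. Then
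\[
\phi_{t+1}-\phi_t=E\big[e^{\ii(\bar\xi_1+\dots+\bar\xi_t)}\chi_t\big]=O(1/n).
\]
For $t\ge2r$, delete $\bar\xi_{t-2r+1},\dots,\bar\xi_{t-r}$ from the exponent. By \eqref{anti} this costs $o(1/n)$. Then condition on $\cF_{t-2r}$ and use Lemma \ref{L2}(ii). Uniformly in $t$,
\[
\phi_{t+1}-\phi_t=\phi_{t-2r}\beta_n^{(r)}/n+o(1/n)=\phi_t\beta_n^{(r)}/n+o(1/n).
\]
Consequently $\phi_{ln}=\exp(l\beta_n^{(r)})+o(1)$ for each fixed integer $l$.

If $\kappa\ge2$, then \eqref{anti} gives $\beta_n^{(r)}=nE\chi_0+o(1)$. Expand $\chi_0$ to second order, with error $O(D_0^3)$, and argue as for \eqref{trunc}. The limit is $-\ii\sum_ib_i\cK(u_i)-\cK(\sum_ib_iu_i)$. This identifies the Gaussian field in (i).

If $\kappa<2$, fix $j$. In $\beta_n^{(j)}$, replace each $X_t^\theta$, $0\le t\le j$, by $X_t^{\theta,t+j'}$. As a function of the filters, $\chi_j$ is twice continuously differentiable. Its value and gradient vanish when all the filters equal $X_j$. So \eqref{approx} and the Cauchy--Schwarz inequality show that the replacement changes $\beta_n^{(j)}$ by at most $C_j\rho^{j'}$. The modified quantity converges as $n\to\infty$, by \eqref{window} applied to its conditional mean given $\cF_{-j'}$. Hence $\beta_n^{(j)}$ converges for each $j$. By \eqref{anti}, $\beta_n^{(r)}$ then converges to some $\beta$.

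With tightness, this proves convergence to a field $Z$. Since $\delta_n=l^{1/\kappa}\delta_{ln}$, the limit $\phi_{ln}\to e^{l\beta}$ gives the scaling property, and hence infinite divisibility. For a single point $u_1$ and $|b_1|\ge1$, we have $|\chi_0|\le\min(2,Cb_1^2D_0^2)$. The tail bound of Lemma \ref{L4} gives $|\beta|\le C|b_1|^\kappa=o(b_1^2)$ as $|b_1|\to\infty$. Thus there is no Gaussian component.

In all cases, the variance bound of Step 2 gives $EZ(u)=-\cK(u)$.

\medskip
\emph{Step 4: contiguity.} Let $\theta=\theta_0+\delta_nu_n$ with $u_n$ bounded. Run the $\theta_0$-filter $X_t$ from $x$ and the $\theta$-filter $X_t'$ from $x'$, and put $H_n=\sum_{t<n}|X_t-X_t'|^2$. By Lemma \ref{L2}(ii), $E_xH_n\le C+nED_0^2\le C_1$, uniformly in $x,x'\in\cX$. So the KL-divergence from $P_x$ to $P_{x'}^\theta$ on $Y_{1:n}$ is bounded.

The event $\{H_n\le2C_1\}$ has $P_x$-probability at least $1/2$. By the data processing inequality, it has $P_{x'}^\theta$-probability at least $c$, uniformly in $(x,x')$. Now use the strong Markov property of the pair of filters under $P^\theta_{x'}$, each time the sum has grown by more than $2C_1$. Since the summands are bounded, $H_n$ has a geometric tail, and so $E_{x'}^\theta H_n\le C$.

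The KL-divergence is therefore bounded in both directions, which implies mutual contiguity. Le Cam's first lemma gives $Ee^{Z(u)}=1$. As $EZ(u)<0$ for $u\ne0$, the variable $Z(u)$ is not constant. Finally, a bounded KL-divergence keeps the total variation distance away from one. The two-point argument then proves the lower bound in (iii). \qed

\begin{remark}\label{readout}
An unknown read-out does not change the rate. Let $\kappa<2$, and let the natural parameter be $\eta(x)+\Xi(x)\beta$. Here $\Xi$ is smooth, $E[\Xi(X_0)^\top\Xi(X_0)]$ is positive definite, and the true $\beta$ is $0$. This covers an affine mean and a constant covariance that are both unknown.

The stationary log likelihood ratio at $(\theta,\beta)$ differs from the sum of those at $(\theta,0)$ and $(\theta_0,\beta)$ by at most $C|\beta|\sum_{t\le n}M_tD_{t-1}$, with $\delta=|\theta-\theta_0|$. We have $ED_0\le C\delta^{\min(s,1)}$ and $\min(s,1)>\kappa/2$. So Markov's inequality over dyadic $\delta$ bounds this difference, uniformly, by
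\[
O_P(1)\,\delta^c\,(n\delta^\kappa+n|\beta|^2).
\]
The ratio at $(\theta_0,\beta)$ is that of a regular exponential family regression, and near $0$ it is at most $O_P(1)-cn|\beta|^2$. By \eqref{global}, a consistent joint maximum likelihood estimator has rate $n^{-1/\kappa}$ in $\theta$ and $n^{-1/2}$ in $\beta$.
\end{remark}

\subsection{Proof of Theorem \ref{T4}}

(i) Substitute $\theta=\theta_0+\delta_nu$. By \eqref{global}, $Z_n(u)\le O_P(1)-c|u|^{\bk/2}$ uniformly for $|u|\le\delta_*/\delta_n$. With Theorem \ref{T3}(i), this gives
\[
\delta_n^{-q}\int e^{\ell_n(\theta)-\ell_n(\theta_0)}\varpi(\theta)\,d\theta\ \longrightarrow\ \varpi(\theta_0)\int e^{Z(u)}du\in(0,\infty)\quad\text{in law}.
\]
Since $\ell_n(\hat\theta_n)-\ell_n(\theta_0)=O_P(1)$, the claim follows.

\medskip
(ii) We use the coding argument of \cite{Ris,BH}. By Lemma \ref{L2}, every $\theta\in\cN$ satisfies C2, C3 and $\lambda<0$. Define a density $Q_n$ for $Y_{1:n}$ by predicting $Y_{t+1}$ with the filter whose weights are $\tilde\theta_{t'}$. Here $t'=t-\lfloor\sqrt t\rfloor$, and $\tilde\theta_0\in\cN$ is arbitrary. Applying Lemma \ref{L2}(ii) conditionally on $\cF_{t'}$, we get
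\begin{equation}\label{code}
E_{x_0}^\theta[\ell_n(\theta)-\log Q_n]=\sum_{t<n}E_{x_0}^\theta K(\theta,\tilde\theta_{t'})+O(1).
\end{equation}

For an open ball $\mathcal B\subset\cN$ with rational center and radius, let $\bar L_n=\int_{\mathcal B}e^{\ell_n(\theta)}d\theta$. Along $n=2^i$,
\[
\int_{\mathcal B}P_{x_0}^\theta\{Q_n>i^2\bar L_n\}\,d\theta=\int\bar L_n1_{\{Q_n>i^2\bar L_n\}}\,dy_{1:n}\le i^{-2}.
\]
So for almost every $\theta$, and every such $\mathcal B$ containing it, $P_{x_0}^\theta\{Q_n>i^2\bar L_n\}\to0$.

Fix such a $\theta$, and take $\mathcal B$ small enough for (i) to apply at $\theta$. Then, along $n=2^i$ and with probability tending to one,
\[
\ell_n(\theta)-\log Q_n\ge\{q/\bk(\theta)-o(1)\}\log n .
\]
The negative part of a log likelihood ratio has mean at most one, so the same lower bound holds for the left side of \eqref{code}. If $nE_{x_0}^\theta K(\theta,\tilde\theta_n)\le C_0$ for all large $n$, the right side of \eqref{code} is at most $(C_0+o(1))\log n$. Hence $C_0\ge q/\bk(\theta)$. \qed

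\section*{Supplementary: Proofs of the Preliminary Lemmas}

Conditions like C3 appear in the control theory of the state $X_t$ alone \cite{AD}. The use of the complex poles of $\tanh$ to separate neurons goes back to \cite{Fef}.

\begin{proof}[Proof of Lemma \ref{L1}]
(i) Write $u=(\dot W,\dot U,\dot b)$ and $\beta=Uy_*$. For inputs $y_1,y_2,\dots$, put
\[
z_t=WX_{t-1}+Uy_t+b,\qquad\omega_t=Ww_{t-1}+\dot WX_{t-1}+\dot Uy_t+\dot b .
\]
Then $X_{t,i}=\tanh z_{t,i}$ and $w_{t,i}=\omega_{t,i}\sech^2z_{t,i}$. All these are real analytic functions of the inputs.

We first show that, for $t\ge3$, no coordinate of $\omega_t$ vanishes identically. Suppose $\omega_t\ne0$ at some inputs, and replace $y_t$ by $y_t+\tau y_*$. Then $z_{t,j}$ is affine in $\tau$ with slope $\beta_j$, and $\omega_{t,j}$ is a real affine function of $\tau$. Moreover,
\[
\omega_{t+1,i}=\sum_jW_{ij}\,\omega_{t,j}\sech^2z_{t,j}+\sum_j\dot W_{ij}\tanh z_{t,j}+{\rm const}.
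\]
Among the $j$ with $\omega_{t,j}\not\equiv0$ in $\tau$, take the one with the largest $|\beta_j|$. By C2, its term in the first sum has a double pole with $|\Im\tau|=\pi/(2|\beta_j|)$. The other nonzero terms of that sum are regular there, and the second sum has only simple poles. So $\omega_{t+1,i}\not\equiv0$ for every $i$.

It remains to exclude $\omega_1\equiv\omega_2\equiv0$. In that case $\dot U=0$ and $w_1=0$, so $\dot W\tanh z_1+\dot b\equiv0$. The same argument with simple poles gives $\dot W=0$ and $\dot b=0$. Then $Ww_0=\omega_1=0$, contrary to $(w_0,u)\ne0$.

Next let $r_t$ be the maximal rank of $y_{1:t}\mapsto(X_t,w_t)$. By analyticity it is attained almost everywhere. We show that $r_{t+2}\ge\min(r_t+1,2p)$ for $t\ge2$, which gives $r_m=2p$. The derivative of $(X_{t-1},w_{t-1})\mapsto(X_t,w_t)$ is the invertible matrix
\[
\mathcal A_t=\begin{pmatrix}D&0\\-2D\diag(\omega_{t,i}\tanh z_{t,i})&D\end{pmatrix}\hat W,\qquad
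\hat W=\begin{pmatrix}W&0\\\dot W&W\end{pmatrix},\qquad D=\diag(\sech^2z_{t,i}).
\]
The derivative of $(X_t,w_t)$ with respect to $y_t$, in the direction $y_*$, is $\mathcal A_t\hat v$, where $\hat v=(v,v')=\hat W^{-1}(Uy_*,\dot Uy_*)$. By C3, $v=W^{-1}Uy_*$ has no zero entry.

Choose $y_{1:t+1}$ so that the derivative of $y_{1:t}\mapsto(X_t,w_t)$ has an image $\mathcal T$ of dimension $r_t$, and $\omega_{t+1}$ has no zero entry. The image of the derivative at time $t+2$ contains
\[
\mathcal A_{t+2}\mathcal A_{t+1}\big(\mathcal T+\R\,\mathcal A_{t+1}^{-1}\hat v\big).
\]
Writing $z=z_{t+1}$ and $\omega=\omega_{t+1}$, the $2p$ coordinates of $\hat W\mathcal A_{t+1}^{-1}\hat v$ are
\[
v_i\cosh^2z_i\qquad\text{and}\qquad v_i'\cosh^2z_i+v_i\,\omega_i\sinh2z_i,\qquad 1\le i\le p.
\]
Replace $y_{t+1}$ by $y_{t+1}+\tau y_*$. By C3, the functions $1$ and $e^{\pm2\beta_i\tau}$ are linearly independent over polynomials. So a relation $\sum_i(a_i\cosh^2z_i+a_i'\omega_i\sinh2z_i)\equiv0$ forces $a_i\pm2a_i'\omega_i\equiv0$, and hence $a_i=a_i'=0$. The vectors $\mathcal A_{t+1}^{-1}\hat v$ therefore span $\R^{2p}$ as $\tau$ varies. If $r_t<2p$, one of them lies outside $\mathcal T$, as required.

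The inputs $Y_{1:m}$ have a positive density that is jointly continuous with $x$. Up to arbitrarily small mass, a partition of unity splits it into finitely many compactly supported pieces. Near the support of each, our map, completed by some of the input coordinates, is a diffeomorphism. This remains true for nearby $(x,w_0,u)$. The change of variables formula gives the density and its continuity in $L^1$.

(ii) By (i), $(WA_{1:m}v)_1\ne0$ almost surely. By \eqref{sat}, one more step brings the chain, with positive probability, into any given open neighbourhood of $(x_*,\R\vec e_1)$. This probability is lower semicontinuous in the starting point, so it is bounded below. By (i), the neighbourhood can be chosen so that the $m$-step laws from any two of its points are within total variation distance $1/2$. The $(2m+1)$-step laws from any two starting points are then within distance $1-c$, which proves uniform ergodicity.

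(iii) For $|v|=1$, the expectation is positive by (i) and C1. It is continuous on a compact set.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
By Lemma \ref{L1}(ii), there is $n$ with $E_x\log|A_{1:n}v|\le-1$ for all $x\in\cX$ and all unit $v$. Using $e^t\le1+t+t^2e^{|t|}$, we get $E_x|A_{1:n}v|^{2\alpha}\le1-\alpha$ for some small $\alpha>0$. Iterating, and summing over a basis, gives $\sup_{x\in\cX}E_x|A_{1:n}|^{2\alpha}\le C\rho^n$. In particular, $\kappa>0$.

(i) First let all the weights equal $\theta_0$, and divide time into blocks of length $j$. On the part of $\cX'$ within distance $r$ of the true state, the first block has Lipschitz constant at most $|A_{1:j}|+C_jr$. Choose $j$, and then $r_*$, so that for $r\le r_*$ this constant has $2\alpha$th moment at most $1/2$.

Start with $l_0=1$ and $r_0={\rm diam}\,\cX'$. Let $\Upsilon_{i+1}$ be the Lipschitz constant of block $i+1$ on the part of $\cX'$ within distance $r_i$ of $X_{ij}$. Put
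\[
l_{i+1}=\Upsilon_{i+1}l_i,\qquad r_{i+1}=\min(\Upsilon_{i+1}r_i,r_0),\qquad\Psi_i=l_i^a\{1+\min(r_i,r_*)^\alpha\},
\]
where $0<a\le\alpha$. By induction, $f_{1:ij}$ maps $\cX'$ to within $r_i$ of $X_{ij}$, and it has Lipschitz constant at most $l_i$.

If $r_i\le r_*$, Jensen's inequality gives $E[\Psi_{i+1}|\cF_{ij}]\le2^{-a/(2\alpha)}\Psi_i$. If $r_i>r_*$, a saturating step gives $r_{i+1}\le r_*/2$ with probability bounded below, while always $\Upsilon_{i+1}\le C^j$. So in that case $E[\Psi_{i+1}|\cF_{ij}]\le C^{ja}(1-c)\Psi_i$, with $c$ independent of $a$. For small $a$, both factors are below one.

Hence, for some $n$, the Lipschitz constant of $f_{1:n}$ has $a$th moment at most $1/4$, uniformly in $x$. By dominated convergence and compactness, $E_x^\theta L_n^a\le1/2$ for all $x\in\cX$ and $\theta\in\cN$, if $\cN$ is small enough. Submultiplicativity and the Markov property complete the proof.

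(ii) Restart all the filters from the true state at time $j'=\lfloor j/2\rfloor$. By (i), this changes the conditional and stationary means of $F$ by at most
\[
C\sum_{t\ge j}\sup_xE_x^\theta\min(1,L_{t-j'})\le C\rho^j .
\]
The restarted functional depends only on $X_{j'}$ and the later observations. Uniform ergodicity, which holds at $\theta$ by Lemma \ref{L1}(ii), gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
Since $a<s<\kappa$, we can choose a block length $j$ such that, for all $x\in\cS$,
\[
E_x\big[|A_{1:j}|^a+|A_{1:j}|^s\big]\le\tfrac14,\qquad E_xL_j^a\le\tfrac12 .
\]
Let $\bar M_i$ be $C_j$ times the sum of the $M_t$ over block $i$, with $C_j$ large. For $R\ge1$, start with $l_0=1$ and $r_0=\max(r,R\delta)$. Let $\Upsilon_{i+1}$ be the supremum, over $|\theta-\theta_0|\le\delta$, of the Lipschitz constant of block $i+1$ on the part of $\cX'$ within distance $r_i$ of $X_{ij}$. Put
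\[
l_{i+1}=\Upsilon_{i+1}l_i,\qquad r_{i+1}=\max(\Upsilon_{i+1}r_i+\delta\bar M_{i+1},R\delta),\qquad\Psi_i=l_i^a\min(r_i,r_*)^{s-a},
\]
where $r_*$ is chosen below. By induction, after $i$ blocks the images of $x'$ and $x''$ are within $r_i$ of $X_{ij}$ and within $l_i\epsilon$ of each other. They also lie in $\cX'$. So the $s$th power of their distance is at most $C\epsilon^a\Psi_i$.

If $r_i>r_*$, then $\Psi_{i+1}\le\Upsilon_{i+1}^a\Psi_i$, and so $E[\Psi_{i+1}|\cF_{ij}]\le\Psi_i/2$. If $r_i\le r_*$, then $\delta\le r_*$ and
\[
\Upsilon_{i+1}\le|A_{ij+1:ij+j}|+2r_*\bar M_{i+1},\qquad
\frac{\Psi_{i+1}}{\Psi_i}\le\Upsilon_{i+1}^a\max\big(\Upsilon_{i+1}+\bar M_{i+1}/R,\,1\big)^{s-a}.
\]
As $r_*\to0$ and $R\to\infty$, the conditional mean of the last bound is at most $1/4+o(1)$, uniformly in the state. Fix $r_*$ and $R$ so that it is at most $1/2$.

Then $E_x\Psi_i\le2^{-i}\Psi_0\le C2^{-i}(r+\delta)^{s-a}$. A final incomplete block costs only a constant factor, because the maps $f_\theta(\cdot,y)$ are uniformly Lipschitz.
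\end{proof}

\end{document}
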